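\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
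\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\penb}{\overline{\mathrm{pen}}}
\newcommand{\Dh}{D_{\mathrm{H}}}
\newcommand{\Khat}{\widehat{K}}

\title{The Limits of Model-Free Learning for Contextual MDPs\\ with Evolving Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reduction of \citet{qian2024} from Contextual Markov Decision Processes (CMDPs) to offline estimation uses a model of the dynamics and holds the context fixed during an episode. We study what can be learned from a class $\cF$ containing the optimal action value function, when the context evolves along an unknown Markov chain that the learner cannot influence. Our main result is that this problem is intractable, although the controlled state is tabular and observed. With $S$ states, $A$ actions and horizon $H$, no algorithm has sample complexity polynomial, or even quasi-polynomial, in $S,A,H,\log|\cF|$. This holds with two actions, known rewards and state transitions that are deterministic given the context. We then identify what removes the barrier. The problem is polynomial for every fixed $S$. For general $S$, a single call to an offline density estimation oracle over a class $\cK$ of context chains yields regret $O(H\sqrt{SAT\log(|\cF||\cK|)})$ in $T$ rounds, with no model of the rewards or of the controlled dynamics. A model of the rewards and controlled dynamics yields the same rate with no model of the contexts. Value functions can therefore replace either half of the model, but not both halves.
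\end{abstract}

\section{Introduction}
\label{sec:intro}

A Contextual MDP (CMDP) divides a decision problem into a small state that the learner controls and a rich context that it only observes \citep{hallak2015}. The state may be a stock level or a battery charge, and the context may describe demand, prices or the weather. Most of the theory draws the context once per episode. In these examples, however, the context keeps changing while the learner acts, and a good decision has to anticipate it.

For contextual bandits, a class containing the mean reward function and an offline regression oracle suffice for optimal regret \citep{simchi2022}. \citet{qian2024} carry this reduction over to CMDPs with static contexts. Their algorithm LOLIPOP makes $O(H\log\log T)$ calls to an offline density estimation oracle, and it needs a class containing the whole model. They leave open whether exploration can be organized from value functions alone. The counterpart of the bandit assumption is that a given class $\cF$ contains the optimal action value function $Q^\star$. This assumption is most attractive when contexts evolve, because a full model would then have to generate future contexts. We are led to the following question:
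\textit{Can a tabular CMDP with evolving contexts be learned with $\mathrm{poly}(S,A,H,\log|\cF|)$ samples from the realizability of $Q^\star$ alone, and if not, which part of the model is needed?}

There are reasons to expect a positive answer. The learner cannot affect the contexts, so only $S$ states need to be explored. The problem is tractable if $\cF$ is closed under Bellman backups \citep{xie2023}, or if the learner may reset to situations it has seen \citep{mhammedi2024}. Moreover, the learner knows the state space. At each step it can read the predictions of every $f\in\cF$ at all $S$ states, including those it has not visited.

\begin{table}[t]
\caption{Learning tabular CMDPs with a finite class $\cF\ni Q^\star$. Contexts evolve unless stated otherwise. A $\sqrt T$ entry hides factors polynomial in $H,S,A$ and in the logarithms of $T$ and the class sizes.}
\label{tab:main}
\centering\small
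\begin{tabular}{lll}
\toprule
Result & Further assumption & Guarantee\\
\midrule
\citet{qian2024} & Static context, model of controlled part & $\sqrt T$ regret, oracle-efficient\\
\citet{xie2023} & Bellman completeness & $\sqrt T$ regret\\
\citet{mhammedi2024} & Resets & Polynomial sample complexity\\
\midrule
Theorem~\ref{thm:lower} & None & No quasi-polynomial bound\\
Theorem~\ref{thm:fixedS} & None & Polynomial for fixed $S$\\
Corollary~\ref{cor:onecall} & Model of the contexts & $\sqrt T$ regret, one oracle call\\
Theorem~\ref{thm:dynamics} & Model of controlled part & $\sqrt T$ regret\\
\bottomrule
\end{tabular}
\end{table}

We show that the answer is negative, and that a model of either half of the system restores tractability (Table~\ref{tab:main}). Our hard instances require $\exp(\exp(\Omega(\sqrt{\log S})))$ rounds, while $H$ and $\log|\cF|$ are at most $S$. The main technical ideas are as follows.
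(1) We let the predictions of every candidate in $\cF$ drift toward zero, in violation of the Bellman equation. A secret parity of the learner's actions correlates its state with this drift. At the states where the drift would matter, its conditional mean is then exactly zero, unless the learner has followed that candidate for many steps.
(2) The true candidate must drift like the others and still satisfy the Bellman equation. We reconcile the two requirements by running a step of an interactive proof \citep{lund1992,goldwasser2015} inside the state. This confines the drift to contexts in which the affected states are exponentially hard to reach.
(3) For the $\sqrt T$ upper bound, we charge each candidate a penalty for being more optimistic than the others at any state, now or later. The penalty depends on the contexts only, so a model of the contexts suffices to forecast it.

\section{Preliminaries}
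\label{sec:prelim}

\subsection{Problem Setup}

A CMDP with evolving contexts has a countable context space $\cC$, a state space $\cS$ of size $S$, an action space $\cA$ of size $A$, a horizon $H$ and an initial state $s_1$, all known to the learner. Its unknown components are a \emph{context chain} $K=(K_0,\dots,K_H)$ and a \emph{controlled part} $P=(P_1,\dots,P_H)$. Each of $T$ rounds begins with a fresh draw $c_1\sim K_0$. Then, for $h=1,\dots,H$:
\begin{itemize}
\item The learner observes $x_h=(c_h,s_h)$ and chooses $a_h$.
\item The next context $c_{h+1}\sim K_h(c_h)$ is drawn, independently of everything else given $c_h$.
\item The reward and next state $(r_h,s_{h+1})\sim P_h(s_h,a_h;c_h,c_{h+1})$ are drawn and observed.
\end{itemize}
The static model of \citet{qian2024} is the case $c_{h+1}=c_h$. Rewards are nonnegative, take countably many values, and sum to at most $1$ from any starting point. The optimal action value function is defined by $Q^\star_{H+1}=0$ and
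\[
Q^\star_h(x,a)=\E\big[r_h+\max\nolimits_{a'}Q^\star_{h+1}(x_{h+1},a')\mid x_h=x,\ a_h=a\big].
\]
The optimal value is $V^\star=\E[\max_aQ^\star_1(x_1,a)]$. The regret $\Reg(T)$ is $TV^\star$ minus the expected total reward of the learner.

\begin{assumption}[Realizability]
\label{ass:real}
The learner has a finite class $\cF$, with $|\cF|\ge2$, of functions $f=(f_1,\dots,f_H)$, $f_h:\cC\times\cS\times\cA\to[0,1]$, such that $Q^\star\in\cF$.
\end{assumption}

This assumption is in force throughout. The learner may evaluate any $f\in\cF$ at any point and has unlimited computation.

\subsection{Offline Density Estimation Oracles}

Let $\Dh^2(\mu,\nu)=\frac12\sum_y(\sqrt{\mu(y)}-\sqrt{\nu(y)})^2$ be the squared Hellinger distance. The error of an estimate $\Khat$ of the context chain is
\[
\err(\Khat)=\sum\nolimits_{h=1}^{H}\E_{c_h}\big[\Dh^2(\Khat_h(c_h),K_h(c_h))\big].
\]
The law of $c_h$ is the same under every policy, so this quantity involves no exploration.

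\begin{definition}[Offline oracle for contexts]
An offline density estimation oracle with rate $\cE$ maps $T_0$ independent context paths to an estimate $\Khat$ with $\E[\err(\Khat)]\le\cE(T_0)$.
\end{definition}

If a finite class $\cK$ contains $K$, layerwise maximum likelihood has rate $H\log(e|\cK|)/T_0$ (Lemma~\ref{lem:mle}).

\paragraph{Additional notation.}
We write $[n]=\{1,\dots,n\}$, $(y)_+=\max(y,0)$, and $\oplus$ for addition modulo $2$. For $f\in\cF$, let $V^f_h(x)=\max_af_h(x,a)$ and $V^f_{H+1}=0$, and let $\pi^f$ be the greedy policy with ties broken in a fixed order. For a distribution $\rho$ on a class, $\E_\rho$ averages over the class only.

\section{Related Works}
\label{sec:related}

\paragraph{Contextual and exogenous MDPs.}
Offline-oracle methods have been developed further by \citet{levy2026} for CMDPs and by \citet{hu2026} for MDPs. Both works estimate a model of the transitions. Evolving contexts are usually studied under the name of exogenous inputs \citep{dietterich2018}. \citet{sinclair2023} replay logged inputs through known controlled dynamics. \citet{wan2024} and \citet{maran2026} give regret bounds in terms of the number of exogenous states, \citet{liang2026} consider linear function approximation, and \citet{pla2026} give minimax PAC bounds. Our questions concern an arbitrary context space, unknown controlled dynamics and a general class $\cF$. The exogenous block MDP \citep{efroni2022} is a different model, in which the controlled state is latent and its dynamics do not depend on the context.

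\paragraph{Learning from realizability.}
Realizability of $Q^\star$ is insufficient in MDPs with exponentially many controllable states \citep{krishnamurthy2016,weisz2021}, and \citet{sun2019} separate model-free from model-based learning in factored MDPs. The closest works to ours concern coverability. Viewed as an MDP on pairs $(c,s)$, a CMDP has coverability coefficient at most $SA$, since no policy visits $(c,s,a)$ at layer $h$ with probability above $\bP(c_h=c)$. \citet{xie2023} prove that coverability and Bellman completeness give $\sqrt T$ regret, and \citet{mhammedi2024} replace completeness by resets. Both ask whether coverability and realizability suffice online. Theorem~\ref{thm:lower} shows that they fail even in the much narrower class of tabular CMDPs. Theorem~\ref{thm:fixedS} shows that in this class the failure requires $S$ to grow.

\paragraph{Techniques we build on.}
Hiding information behind randomly labeled observations is a standard step in lower bounds; see \citet{foster2022} and \citet{jia2024} for the offline setting. Our claim step is the restriction of a multilinear polynomial to a line, as used in interactive proofs \citep{lund1992,goldwasser2015}. Our upper bounds use exponential weights with an optimism term \citep{zhang2022,foster2023} and test weighted averages of Bellman residuals, in the spirit of \citet{jiang2017}. Grouping by rounded values, as in Theorem~\ref{thm:fixedS}, recalls \citet{xiejiang2021}, who group states where we group candidates.

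\section{Main Results and Algorithm}
\label{sec:main}

We first state the results and the algorithm. We then construct the hard instances and give the guarantee of each component. The lemmas of this section are proved in Appendix~\ref{app:main}, and the theorems in Section~\ref{sec:regret}.

\subsection{Main Results}

\begin{theorem}
\label{thm:lower}
For every sufficiently large integer $m$, there are a finite context space, a state space with $S\le2^{20m^2}$, two actions, a horizon $H\le2^{7m}$, and a class $\cF$ with $\log_2|\cF|\le2^m$ such that the following holds. For every algorithm there is a CMDP with $Q^\star\in\cF$ and $V^\star=1/2$ in which, with probability at least $0.99$, the algorithm collects no reward in its first $2^{2^m/4}$ rounds. In these CMDPs, $s_{h+1}$ is a deterministic function of $(c_h,s_h,a_h)$ and $r_h$ is a known function of $(c_h,s_h)$.
\end{theorem}

In particular, $\Reg(T)\ge0.49\,T$ for $T\le2^{2^m/4}$. The theorem also covers an algorithm that outputs a policy, since that policy can be run in the last round. Every quasi-polynomial in $S,A,H,\log|\cF|$ is at most $2^{\mathrm{poly}(m)}$, so none of them bounds the sample complexity. The next result shows that the growth of $S$ is essential.

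\begin{theorem}
\label{thm:fixedS}
For every $\varepsilon\in(0,1]$ and $T$, there is an algorithm with
\[
\Reg(T)\le\varepsilon HT+8H\sqrt{A(1+1/\varepsilon)^S\,T\log|\cF|}.
\]
\end{theorem}

\paragraph{Overview of Algorithm~\ref{alg:main}.}
An estimate of the context chain removes the exponential dependence on $S$. The algorithm keeps a distribution $\rho$ over $\cF$. For each $(c,s,a)$ it computes a threshold $\theta_h$ that the penalized candidates exceed by $\gamma$ on average, and it acts greedily on the thresholds. The penalty of a candidate is its largest excess over all states and actions, plus a forecast of its next penalty. After the round, each candidate receives the score
\begin{equation}
\label{eq:score}
G(f)=V_1^f(x_1)-\sum\nolimits_{h=1}^Hw_h(f)\,\delta_h(f),\qquad \delta_h(f)=f_h(x_h,a_h)-r_h-V^f_{h+1}(x_{h+1}).
\end{equation}
The weight $w_h(f)$ is proportional to the excess of $f$ at the point that was visited.

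\begin{algorithm}[t]
\caption{Thresholded Optimism with Forecasts of Future Exogenous Excess (TOFFEE)}
\label{alg:main}
\begin{algorithmic}[1]
\Require class $\cF$, parameters $\gamma=4\sqrt{\log|\cF|/(SAT)}$ and $\eta=\gamma/(16H)$.
\State Let $\rho$ be uniform on $\cF$.
\For{round $t=1,\dots,T$}
\State Let $\Khat^t$ be the current estimate of the context chain, and set $\pen_{H+1}=0$.
\For{$h=H,\dots,1$ and all $f,c,s,a$}
\State $\penb_h(f,c)=\E_{c'\sim\Khat^t_h(c)}[\pen_{h+1}(f,c')]$.
\State Let $\theta_h(c,s,a)$ be the unique $\theta$ with $\E_{f'\sim\rho}\big[(f'_h(c,s,a)-\penb_h(f',c)-\theta)_+\big]=\gamma$.
\State $w_h(f,c,s,a)=\big(f_h(c,s,a)-\penb_h(f,c)-\theta_h(c,s,a)\big)_+/\gamma$.
\State $\pen_h(f,c)=\penb_h(f,c)+\gamma\max_{s',a'}w_h(f,c,s',a')$.
\EndFor
\State For $h=1,\dots,H$, play $a_h\in\arg\max_a\theta_h(x_h,a)$ and set $w_h(f)=w_h(f,x_h,a_h)$.
\State Update $\rho(f)\propto\rho(f)\exp(\eta G(f))$, with $G$ as in \eqref{eq:score}.
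\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:context}
If each $\Khat^t$ is determined before round $t$, then Algorithm~\ref{alg:main} satisfies
\[
\Reg(T)\le9H\sqrt{SAT\log|\cF|}+8HSA\sum\nolimits_{t=1}^T\E[\err(\Khat^t)].
\]
\end{theorem}

\begin{corollary}
\label{cor:onecall}
Suppose a given finite class $\cK$ contains $K$. One call to the maximum likelihood oracle suffices for regret $O(H\sqrt{SAT\log(|\cF||\cK|)})$. With $O(\log T)$ calls, the regret is
$O(H\sqrt{SAT\log|\cF|}+H^2SA\log(e|\cK|)\log(2T))$.
\end{corollary}

The estimation error enters Theorem~\ref{thm:context} without a square root. Hence an oracle with the slow rate $\cE(T_0)=O(T_0^{-1/2})$ still gives $\sqrt T$ regret with $O(\log T)$ calls. For static contexts the transitions of the chain are known and the error term vanishes, so the barrier in Theorem~\ref{thm:lower} comes from the evolution of the context.

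\subsection{Construction of the Hard Instances and Guarantees of Each Component}
\label{sec:construction}

Fix a large $m$ and set
\begin{gather*}
n=2^m,\qquad N=2^n,\qquad q=n^9,\qquad d=(m+2)\log_2q+1,\\
\lambda=\frac1{8n},\qquad \kappa=\frac1{128n^2},\qquad L=\frac{16n}\kappa,\qquad R=\frac{2L}\kappa .
\end{gather*}
For large $m$ we have $RdL/q=2^{30}d/n\le1/4$. Let $\bF$ be the field with $q$ elements. Actions are bits. The learner enters an element of $\bF$ over $\log_2q$ layers, during which the state stores the partial entry.

We build candidates $f^1,\dots,f^N$, a CMDP $M_i$ with $Q^\star=f^i$ for each $i\in[N]$, and a reference CMDP $M_0$ that pays no reward. For now, the context consists of a \emph{public} part and a \emph{secret} part, each recording all draws of its kind so far in the round. The learner sees its state and the public part, whereas $Q^\star$ conditions on everything. Lemma~\ref{lem:encode} converts this into the model of Section~\ref{sec:prelim}.

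\paragraph{Claims.}
A \emph{claim} is a pair $(z,v)$ with $z$ a vector over $\bF$ and $v\in\bF$. It is \emph{true} for a multilinear polynomial $p$ if $p(z)=v$. In a \emph{claim step} in coordinate $k$, the learner enters a slope $g\in\bF$, and then a uniform challenge $\chi\in\bF$ is drawn. The new claim $(z',v')$ replaces $z_k$ by $\chi$ and has $v'=v+g(\chi-z_k)$. By multilinearity,
\begin{equation}
\label{eq:claim}
p(z')-v'=(p(z)-v)+(\partial_kp(z)-g)(\chi-z_k).
\end{equation}
If $g=\partial_kp(z)$, the new claim is true exactly when the old one was. Otherwise, exactly one challenge makes the new claim true. We call it the \emph{rescuing} challenge.

\paragraph{The public game.}
A round consists of $R$ phases. Each candidate $i$ has a public \emph{level} $\ell_i\in\{0,\dots,L\}$ and a public \emph{password} $o_i\in\bF$, and the state holds a value $o\in\bF$. Initially $\ell_i=L/2$ and $o_i=o=0$. At the start of each phase the context publishes, independently for each $i$, a uniform \emph{key} $b_i\in\{0,1\}^n$ and a uniform multilinear polynomial $p_i$ in $m$ variables with $p_i(0)=0$. The phase has four segments.
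\begin{enumerate}
\item \emph{Selection.} The learner enters bits $a_1,\dots,a_n$. After entering $a_k$, if it has not yet been stopped, it is \emph{stopped} with probability $\lambda$. The state then records $(k,a_k)$, and further actions have no effect until the check. Let $J\in[n]\cup\{\infty\}$ be the stopping time.
\item \emph{Walk.} A learner that was not stopped starts with the claim $(0,0)\in\bF^m\times\bF$. It makes $n$ sweeps, each consisting of one claim step in every coordinate. The current claim is stored in the state, and the challenges are not part of the public context.
\item \emph{Check.} The state is now $(o,k,a_k)$ or $(o,z,v)$. It is \emph{live} for $i$ if $o=o_i$ and, respectively, $a_k=b_{i,k}$ or $p_i(z)=v$. The state stays fixed for one layer, while the context publishes a new level for each candidate and declares some candidates \emph{pardoned}.
\item \emph{Fold.} Encode the state as a string $s\in\{0,1\}^d$. Let $B_i$ be the multilinear polynomial over $\bF$ that equals $1$ at a string if that string encodes a state live for $i$ or if $i$ was just pardoned, and equals $0$ at the other strings. The learner starts with the claim $(s,1)$ and makes one claim step in each of the $d$ coordinates. These challenges are public, so the state stores only the remaining bits of $s$ and the claimed value. If $(z,v)$ is the final claim, the next phase starts with $o=v$ and $o_i=B_i(z)$.
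\end{enumerate}
After phase $R$ comes a final check, numbered $R+1$, at which live for $i$ means $o=o_i$. There are also two absorbing states, \textsf{win} and \textsf{lose}. The only reward is $1$ for being in \textsf{win} at the last layer, which follows the final check.

\paragraph{The candidates.}
Let $\beta_j=(R+1-j)dL/q\in[0,1/4]$. Consider a layer after check $j-1$ and no later than check $j$. Let $\psi_i(c,s,a)$ be the largest probability, in the public game, of being live for $i$ at check $j$ after playing $a$ at $(c,s)$. Define
\begin{equation}
\label{eq:candidate}
f^i_h(c,s,a)=\one\{\ell_i\ge1\}\cdot\frac{\beta_j+(\ell_i-\beta_j)\psi_i(c,s,a)}{L},
\end{equation}
with value $1$ at \textsf{win} and $0$ at \textsf{lose}. These functions do not depend on the secret.

Consider the layer just after check $j$. If $B_i(s)=1$, then entering the slopes and key of candidate $i$ leads surely to a live state, so $L\cdot V^{f^i}=\ell_i$. If $B_i(s)=0$, then by \eqref{eq:claim} the best chance of ending the fold with $o=o_i$ is $1-(1-1/q)^d\le d/q$. In this case $L\cdot V^{f^i}=\varphi_j(\ell_i)$, where
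\begin{equation}
\label{eq:phi}
\varphi_j(\ell)=\one\{\ell\ge1\}\big(\beta_{j+1}+(\ell-\beta_{j+1})(1-(1-1/q)^d)\big)\in[0,\beta_j].
\end{equation}

\paragraph{The level update.}
Candidates at level $0$ or $L$ stay there and are never pardoned. At check $j$, a candidate at another level $\ell$ makes a \emph{move with bias} $\Delta\in[-\frac12,\frac12]$. It goes to $\ell-1$ with probability $\frac{1-\Delta}2$, to $\ell+1$ with a pardon with probability $\omega$, and to $\ell+1$ without a pardon otherwise. Here $\omega$ solves
\begin{equation}
\label{eq:omega}
\tfrac{1-\Delta}2\,\varphi_j(\ell-1)+\big(\tfrac{1+\Delta}2-\omega\big)\varphi_j(\ell+1)+\omega(\ell+1)=\beta_j .
\end{equation}
By \eqref{eq:phi}, $0\le\omega\le\beta_j/(2-\beta_j)<1/4\le\frac{1+\Delta}2$, so the move is well defined. Its law is affine in $\Delta$, and the expected change of level is $\Delta$.

\paragraph{The secret draws.}
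We now specify how $M_i$, for $i\in[N]$, generates the randomness of a phase. All secret draws are independent, and none is reused in a later phase.

At the start of the phase the context secretly draws a uniform $u\in\{0,1\}^n$. For a bit string $b$, put $y_k(b)=u_1b_1\oplus\dots\oplus u_kb_k$, with $y_0=0$. Put $e_k=\one\{a_l=b_{i,l}\text{ for all }l\le k\}$, with $e_0=1$. During the selection the state carries the two bits $y_k(a)$ and $e_k$. At each layer they are masked by adding two fresh uniform secret bits, so the learner sees only noise. In the transition that follows the entry of $a_k$, the context secretly draws a table $\zeta_k:\{0,1\}^3\to\{0,1\}$ with independent $\mathrm{Bernoulli}(\lambda)$ entries. A learner not yet stopped is stopped if and only if
\[
\zeta_k(y_{k-1}(a),e_{k-1},a_k)=1 .
\]

In each claim step of the walk, after the slope is entered, the context secretly draws a coin $\xi\sim\mathrm{Bernoulli}(1/q)$. It does so whether or not the learner was stopped. If the slope is correct for $p_i$, the challenge is uniform. Otherwise, the challenge is the rescuing one for $p_i$ when $\xi=1$, and is uniform among the other $q-1$ values when $\xi=0$. Averaged over the coin, the challenge is uniform in both cases.

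\paragraph{Two biases.}
Let $\bar\zeta_k(y,a')=\zeta_k(y,0,a')+\zeta_k(y,1,a')$ and
\[
Y_k(b,a')=\bar\zeta_k(y_{k-1}(b),a')-\bar\zeta_k(1-y_{k-1}(b),a').
\]
The first bias is defined for every key $b$ by
\begin{equation}
\label{eq:bias}
\Delta(b)=\kappa\bigg[-1+\sum_{k=1}^n(1-\lambda)^{-(k-1)}\Big(\frac{Y_k(b,b_k)}{1-\lambda}-\frac{Y_k(b,1-b_k)}{\lambda}\Big)\bigg].
\end{equation}
It has mean $-\kappa$. Since $|Y_k|\le2$ and $(1-\lambda)^{-n}\le8/7$, we have $|\Delta(b)|\le22n^2\kappa<1/4$.

The second bias is specific to $i$. Call the $2n$ entries $\zeta_k(y,1,1-b_{i,k})$, for $k\in[n]$ and $y\in\{0,1\}$, the \emph{traps}. Let $E_0$ be the event that all $8n$ table entries are $0$. Let $E_1$ be the event that exactly one entry is $1$ and that this entry is a trap. Let $Z$ be the event that all $mn$ coins are $0$. Define
\begin{equation}
\label{eq:biasstar}
\Delta^\star=\frac{\kappa\,\one_Z}{\bP(Z)}\bigg[\frac{(2n-1)\one_{E_0}}{(1-\lambda)^{8n}}-\frac{\one_{E_1}}{\lambda(1-\lambda)^{8n-1}}\bigg].
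\end{equation}
Since $\bP(Z)\ge1/2$ and $(1-\lambda)^{8n}\ge1/4$, we have $|\Delta^\star|\le64n\kappa\le1/4$.

\paragraph{The check and the payoff.}
In the transition out of the check, the context flips a fresh fair coin. On heads, every candidate $i'$ moves with bias $\Delta(b_{i'})$. On tails, candidate $i$ moves with bias $\Delta^\star-\Delta(b_i)$ and every other candidate moves with bias $0$. Given the biases, the moves are independent.

To \emph{cash out} is to move to \textsf{win} with probability equal to the current value of $f^i$, and to \textsf{lose} otherwise. In $M_i$ the state cashes out at a check in three cases: the check is the final one; $\ell_i=L$; or the state is live for $i$ and $\Delta^\star\ne0$. This completes the definition of $M_i$. No draw of the context depends on states or actions.

The reference CMDP $M_0$ is the same, with these changes: $e_k=0$ for all $k\ge0$, the challenges ignore the coins, all biases are $0$ on tails, there is no cashing out, and the final check leads to \textsf{lose}.

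\begin{lemma}
\label{lem:realizable}
In $M_i$ we have $Q^\star=f^i$ and $V^\star=1/2$.
\end{lemma}

The next lemma is the center of the construction. The bias $\Delta$ can be given to all candidates at once, and the bias $\Delta^\star$ vanishes unless live states are very hard to reach. The learner cannot tell them apart.

\begin{lemma}
\label{lem:biases}
Let $\cH$ be everything the learner has seen on reaching the check of a phase. Suppose it entered $a\ne b_i$ in that phase, and let $\tau$ be the first index with $a_\tau\ne b_{i,\tau}$. Then in $M_i$,
\[
\E[\Delta(b_i)\mid\cH]=\E[\Delta^\star\mid\cH]=-\frac{\kappa\,\one\{J=\tau\}}{\lambda(1-\lambda)^{\tau-1}} .
\]
\end{lemma}

We say that candidate $i$ is \emph{exposed} once one of the following observable events occurs:
\begin{enumerate}
\item[(a)] in some phase the learner enters $a=b_i$;
\item[(b)] in some phase the learner completes the walk, and its claim is true for $p_i$ after every step;
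\item[(c)] $\ell_i$ reaches $L$, or $\ell_i\ne0$ after phase $R$.
\end{enumerate}

\begin{lemma}
\label{lem:same}
As long as $i$ has not been exposed, the law of the next observation given the history is the same in $M_i$ and $M_0$.
\end{lemma}

\begin{lemma}
\label{lem:rare}
In $M_0$, for any algorithm and any round, the expected fraction of candidates for which (a), (b) or (c) occurs in that round is at most $2^{-n/3}$.
\end{lemma}

Finally, we reveal the whole context to the learner in a form that it cannot decode. Let $S_0$ be the largest number of states used at any layer, and pad every layer to this size with copies of \textsf{lose}.

\begin{lemma}
\label{lem:encode}
For every $T$ there are functions $\tilde f^1,\dots,\tilde f^N$ and a finite family of CMDPs $M_{i,\sigma}$, with a common finite and fully observed context space and $2S_0^2$ states, with the following properties. In $M_{i,\sigma}$ we have $Q^\star=\tilde f^i$ and $V^\star=1/2$, the next state is a function of $(c_h,s_h,a_h)$, and the reward is a function of $(c_h,s_h)$ that does not depend on $(i,\sigma)$. For every algorithm $\mathsf{Alg}$ there is an algorithm $\mathsf{Alg}'$ that sees no secrets such that, for every $i$, the rewards of $\mathsf{Alg}'$ in $M_i$ and those of $\mathsf{Alg}$ in $M_{i,\sigma}$ with uniform $\sigma$ have laws within total variation distance $0.005$ over $T$ rounds.
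\end{lemma}

\section{Regret Analysis}
\label{sec:regret}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each layer uses at most $2^dq^2+2$ states, so $2S_0^2\le2^{20m^2}$ for large $m$. The horizon is at most $R(n+(mn+d)\log_2q+1)+2\le n^7$, because $R=2^{19}n^5$. Take $T=2^{n/4}$ and $\cF=\{\tilde f^1,\dots,\tilde f^N\}$.

Given an algorithm, let $\mathsf{Alg}'$ be as in Lemma~\ref{lem:encode}. By Lemma~\ref{lem:rare}, there is an $i$ that $\mathsf{Alg}'$ exposes within $T$ rounds of $M_0$ with probability at most $T2^{-n/3}\le0.005$. By Lemma~\ref{lem:same}, every history that does not expose $i$ has the same probability in $M_i$ and $M_0$. Since $M_0$ pays nothing, $\mathsf{Alg}'$ collects no reward in $M_i$ with probability at least $0.995$. By Lemma~\ref{lem:encode}, for some $\sigma$ the original algorithm collects no reward in $M_{i,\sigma}$ with probability at least $0.99$.
\end{proof}

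Both upper bounds combine the next lemma with a guarantee for a single round. The lemmas of this section are proved in Appendix~\ref{app:regret}. Let $\E_t$ denote expectation given the rounds before $t$.

\begin{lemma}
\label{lem:hedge}
Suppose $\rho$ starts uniform and is updated by $\rho(f)\propto\rho(f)e^{\eta G(f)}$, with $G$ as in \eqref{eq:score}. Suppose each $w_h(f)$ is bounded and is determined before $(c_{h+1},r_h,s_{h+1})$ is drawn, and that $\eta G\le1$. If in each round $t$
\[
\E_t\Big[\E_\rho G+\eta\,\E_\rho G^2-\sum\nolimits_hr_h\Big]\le\Gamma_t,
\]
then $\Reg(T)\le\eta^{-1}\log|\cF|+\sum_t\E[\Gamma_t]$.
\end{lemma}

\begin{lemma}
\label{lem:round}
If $HSA\gamma\le1$, Algorithm~\ref{alg:main} meets the conditions of Lemma~\ref{lem:hedge} with
$\Gamma_t=\frac98HSA\gamma+8HSA\,\err(\Khat^t)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:context} and Corollary~\ref{cor:onecall}]
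If $HSA\gamma>1$, the claimed bound exceeds $T$. Otherwise the two lemmas give the theorem, since
$16H\log|\cF|/\gamma+\frac98HSA\gamma T\le9H\sqrt{SAT\log|\cF|}$.

For one oracle call, play arbitrarily for $T_0=\lceil H\sqrt{SAT\log(e|\cK|)}\rceil$ rounds, call the oracle on their context paths, and then run Algorithm~\ref{alg:main}. This adds at most $T_0+8H^2SAT\log(e|\cK|)/T_0\le9T_0$ to the first term of the theorem. For the second claim, call the oracle after rounds $1,2,4,\dots$ on all paths seen so far. The first round and each later epoch contribute at most $H\log(e|\cK|)$ to $\sum_t\E[\err(\Khat^t)]$.
\end{proof}

\paragraph{Resampling for a fixed number of states.}
Without a model of the contexts, we follow one candidate at a time. At each layer we replace it by a random candidate that agrees with it on all states. Define the \emph{signature} of $f$ at $(h,c)$ to be $(\lfloor V^f_h(c,s)/\varepsilon\rfloor)_{s\in\cS}$. There are at most $W=(1+1/\varepsilon)^S$ signatures.

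In each round, draw $f^{(0)}\sim\rho$. At layer $h$, let $\cG_h$ be the set of candidates with the same signature as $f^{(h-1)}$ at $(h,c_h)$. Draw $f^{(h)}\sim\rho(\cdot\mid\cG_h)$ and play its greedy action $a_h$. Let $\cG_h^+=\{f\in\cG_h:\pi^f_h(x_h)=a_h\}$. After the round, update $\rho$ as in Lemma~\ref{lem:hedge}, with
\[
w_h(f)=\frac{\one\{f\in\cG^+_h\}}{\rho(\cG_h^+)}\cdot\one\{\rho(\cG_h^+)\ge3H\eta\}.
\]

\begin{lemma}
\label{lem:resample}
If $\eta\le1/3$, this algorithm meets the conditions of Lemma~\ref{lem:hedge} with $\Gamma_t=\varepsilon H+13\eta H^2AW$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fixedS}]
Take $\eta=\sqrt{\log|\cF|/(13H^2AWT)}$. If $\eta>1/3$, the claimed bound exceeds $T$. Otherwise apply Lemmas~\ref{lem:hedge} and~\ref{lem:resample}, and note that $2\sqrt{13}<8$.
\end{proof}

\section{Extension: Modeling the Controlled Part}
\label{sec:extension}

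We now keep the kind of model used by \citet{qian2024} and leave the context chain unmodeled. Let $\cP$ be a finite class of controlled parts, each satisfying the reward normalization of Section~\ref{sec:prelim}.

\begin{theorem}
\label{thm:dynamics}
If the learner is given a class $\cP$ containing the true controlled part, there is an algorithm with
$\Reg(T)\le6H\sqrt{SAT\log(|\cF||\cP|)}$ for every context chain.
\end{theorem}

The proof is in Appendix~\ref{app:extension}. It combines optimistic posterior sampling \citep{zhang2022,agarwal2022} with the evaluation of policies on realized context paths \citep{sinclair2023}, and we include it to complete Table~\ref{tab:main}. The two positive results show what the lower bound depends on. Its secret influences both the present transition and the future contexts, and a small class describing either influence would be enough to learn.

\section{Discussion}
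\label{sec:discussion}

For tabular CMDPs with evolving contexts, realizability of $Q^\star$ does not give efficient learning, and a model of either half of the system repairs this. Two questions remain open.

\paragraph{The exact dependence on the number of states.}
Our lower bound is $\exp(\exp(\Omega(\sqrt{\log S})))$ and our model-free upper bound is exponential in $S$. The gap comes from the walk, which stores a point of $\bF^m$. The other segments add only a factor polynomial in $n$ to the number of states. A walk with the same properties and polynomially many states would give a lower bound of $\exp(S^{\Omega(1)})$.

\paragraph{Computation.}
Our upper bounds are statistical. Algorithm~\ref{alg:main} needs only one call to the density estimation oracle, but it keeps weights on all of $\cF$ and plans over the estimated context chain. It is therefore not oracle-efficient in the sense of \citet{qian2024}. We do not know whether these steps can be replaced by regression.

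\appendix

\section{Technical Tools}
\label{app:tools}

The following two facts are standard. We include their short proofs.

\begin{lemma}
\label{lem:mle}
Let $\cK$ be a finite class containing $K$. Given $T_0$ independent context paths, let $\Khat_h$ maximize the likelihood of the layer-$h$ transitions over $\{K'_h:K'\in\cK\}$. Then $\E[\err(\Khat)]\le H\log(e|\cK|)/T_0$.
\end{lemma}

\begin{proof}
Fix $h$ and $K'_h$, and let $y=\E[\Dh^2(K_h'(c_h),K_h(c_h))]$. The square root of the likelihood ratio of $K'_h$ to $K_h$ has mean $(1-y)^{T_0}$. By Markov's inequality, $K'_h$ is selected with probability at most $e^{-T_0y}$. Hence the error at layer $h$ exceeds any $y'>0$ with probability at most $\min(1,|\cK|e^{-T_0y'})$. Integrate over $y'$ and sum over $h$.
\end{proof}

\begin{lemma}
\label{lem:hellinger}
For distributions $\mu,\nu$ and a bounded function $\phi$,
\[
(\E_\mu\phi-\E_\nu\phi)^2\le4\Dh^2(\mu,\nu)\,(\E_\mu\phi^2+\E_\nu\phi^2).
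\]
\end{lemma}

\begin{proof}
Write $\mu-\nu=(\sqrt\mu-\sqrt\nu)(\sqrt\mu+\sqrt\nu)$, apply Cauchy--Schwarz, and use $(\sqrt\mu+\sqrt\nu)^2\le2(\mu+\nu)$.
\end{proof}

\section{Proofs from Section~\ref{sec:main}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:realizable}]
We verify the Bellman equation for $f^i$ at every context and state, conditioning on the secret. It clearly holds at \textsf{win} and \textsf{lose}.

Consider a layer that is not a check. The table $\zeta_k$ or coin $\xi$ used in the transition is drawn after the action and independently of the current context. Thus, given the whole context, state and action, the stopping probability is $\lambda$ and each challenge is uniform. So the next public context and the next state, apart from the masked bits, follow the public game. The function $\psi_i$ ignores the masked bits and satisfies the Bellman equation of that game. Between checks, $f^i$ is a fixed nondecreasing affine function of $\psi_i$, so it satisfies the equation too.

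Now consider check $j$. If the state cashes out, the equation holds by definition. If $\ell_i=0$, both sides are $0$. It remains to treat $j\le R$ and $1\le\ell_i\le L-1$ without a cash-out.

If the state is not live for $i$, then $Lf^i=\beta_j$. The next value, multiplied by $L$, is $\ell_i+1$ after a pardon, and is $\varphi_j$ of the new level otherwise. By \eqref{eq:omega} its mean is $\beta_j$, whatever the bias.

If the state is live for $i$, then $Lf^i=\ell_i$, and the next value multiplied by $L$ is the new level. Since there is no cash-out, $\Delta^\star=0$. Averaging over the fair coin, the expected change of level is
\[
\tfrac12\Delta(b_i)+\tfrac12(\Delta^\star-\Delta(b_i))=0 .
\]

Hence $Q^\star=f^i$. At the start of a round $\psi_i=1$ for the best action and $\ell_i=L/2$, so $V^\star=1/2$.
\end{proof}

\begin{lemma}
\label{lem:posterior}
Consider $M_0$ or $M_i$, and let $\cH$ be a history that reaches the check of a phase. Call $\zeta_k(y_{k-1}(a),e_{k-1},a_k)$ the \emph{visited} entry at step $k$, for $k\le\min(J,n)$. Given $\cH$:
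\begin{enumerate}
\item[(i)] $u$ is uniform;
\item[(ii)] given also $u$, the visited entry at step $k$ equals $\one\{k=J\}$, and all other entries are independent $\mathrm{Bernoulli}(\lambda)$;
\item[(iii)] the coins $\xi$ are independent of $(u,\zeta)$, and they have their prior law if $J<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The masked bits are uniform whatever the values of $(u,\zeta,\xi)$, and the learner's choices depend only on what it has seen. So, as a function of $(u,\zeta,\xi)$, the likelihood of $\cH$ is proportional to a product of two factors. The first is the indicator that the visited entries take the stated values. The second is the likelihood of the challenges of the walk, which depends only on the coins and is constant if $J<\infty$. Given $u$, the first factor has prior mean $\lambda(1-\lambda)^{J-1}$ if $J<\infty$, and $(1-\lambda)^n$ otherwise. Neither depends on $u$. The three claims follow from Bayes' rule.
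\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:biases}]
Write $b=b_i$. By Lemma~\ref{lem:posterior}(ii),
\[
\E[Y_k(b,a')\mid u,\cH]=\one\{k\le J\}\,(\one\{k=J\}-\lambda)\,\one\{a'=a_k\}\,(-1)^{y_{k-1}(a)\oplus y_{k-1}(b)} .
\]
Since $u$ is uniform, the last factor has mean $1$ if $k\le\tau$ and mean $0$ if $k>\tau$. Substituting in \eqref{eq:bias} gives
\[
\frac{\E[\Delta(b)\mid\cH]}\kappa=-1+\sum_{k=1}^{\min(J,\tau-1)}\frac{\one\{k=J\}-\lambda}{(1-\lambda)^k}-\one\{\tau\le J\}\frac{\one\{\tau=J\}-\lambda}{\lambda(1-\lambda)^{\tau-1}} .
\]
We use the identity $1+\lambda\sum_{k=1}^l(1-\lambda)^{-k}=(1-\lambda)^{-l}$. If $J<\tau$, the right side is $-(1-\lambda)^{-J}+(1-\lambda)^{-J}=0$. If $J\ge\tau$, it is
\[
-\frac1{(1-\lambda)^{\tau-1}}\Big(1+\frac{\one\{\tau=J\}-\lambda}\lambda\Big)=-\frac{\one\{J=\tau\}}{\lambda(1-\lambda)^{\tau-1}} .
\]

We turn to $\Delta^\star$, and fix $u$. The entry $\zeta_k(y_{k-1}(a),e_{k-1},a_k)$ is a trap exactly when $k=\tau$. The two denominators in \eqref{eq:biasstar} are the prior probabilities of the all-zero tables and of any given configuration with a single $1$.

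If $J=\infty$, then the all-zero tables are consistent with $\cH$, and so are exactly $2n-1$ of the configurations in $E_1$. The bracket in \eqref{eq:biasstar} therefore has conditional mean $0$. It is conditionally independent of $Z$, so $\E[\Delta^\star\mid u,\cH]=0$.

If $J<\infty$, then $E_0$ is impossible. The event $E_1$ contains one consistent configuration if $J=\tau$, and none otherwise. The bracket has conditional mean $-\one\{J=\tau\}/(\lambda(1-\lambda)^{J-1})$. By Lemma~\ref{lem:posterior}(iii), the factor $\one_Z/\bP(Z)$ is independent of it and has mean $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:same}]
Away from checks, both CMDPs follow the public game and show uniform masked bits, whatever the secret. At the final check we have $\ell_i=0$, since (c) has not occurred, so both CMDPs move to \textsf{lose}.

Consider any other check. We first show that $M_i$ does not cash out. We have $\ell_i\ne L$. Suppose that the state is live for $i$ and $\Delta^\star\ne0$, so that $Z$ and $E_0\cup E_1$ hold. If the learner was stopped, it was stopped by a trap. Then $a_J\ne b_{i,J}$ and the state is not live. If it was not stopped, its final claim is true for $p_i$. On $Z$ the rescuing challenge is never drawn, so by \eqref{eq:claim} a false claim never becomes true. The claim was therefore true after every step, which is event (b). Both cases are contradictions.

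It remains to compare the moves of the candidates. On heads, their joint law is the same function of $(u,\bar\zeta)$ and the public context in both CMDPs. By Lemma~\ref{lem:posterior}, the two posteriors of $(u,\zeta)$ differ only in the $e$-coordinate of the visited entries. Since $\bar\zeta$ sums over that coordinate, the two posteriors of $(u,\bar\zeta)$ coincide.

On tails, the moves of the candidates other than $i$ do not depend on the secret. The law of a move is affine in its bias, so given the history, candidate $i$ moves in $M_i$ with bias $\E[\Delta^\star-\Delta(b_i)\mid\cH]$, independently of the others. Event (a) has not occurred, so this bias is $0$ by Lemma~\ref{lem:biases}, as it is in $M_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
Suppose the $N$ candidates receive random labels, and any two labels coincide with probability at most $2^{-n}=1/N$. The sum of the squared sizes of the label classes has mean at most $2N$. By Jensen's inequality, the largest class has expected size at most $\sqrt{2N}$.

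Fix a phase. The candidates for which (a) occurs share the same key, so their expected number is at most $\sqrt{2N}$.

For (b), draw the challenges of the walk in advance, which is possible in $M_0$. The points $z^{(1)},\dots,z^{(n)}$ reached after the $n$ sweeps are independent, uniform in $\bF^m$, and independent of the polynomials. The candidates for which (b) occurs share the label $(p_i(z^{(l)}))_{l\in[n]}$, since it equals the list of values claimed by the learner. For $i\ne i'$, the polynomial $p_i-p_{i'}$ is zero with probability $q^{-(n-1)}$. Otherwise, by the Schwartz--Zippel lemma, it vanishes at a uniform point with probability at most $m/q$. Two labels thus coincide with probability at most $q^{-(n-1)}+(m/q)^n\le2^{-n}$, and the expected number is again at most $\sqrt{2N}$.

For (c), fix $i$. Phases use independent draws and $\E[\Delta(b_i)]=-\kappa$. So until it is absorbed, $\ell_i$ is a random walk with independent $\pm1$ steps of mean $-\kappa/2$. The unabsorbed walk ever rises by $L/2$ with probability
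\[
\Big(\frac{1-\kappa/2}{1+\kappa/2}\Big)^{L/2}\le e^{-\kappa L/2}\le e^{-n}.
\]
After $R$ steps its displacement has mean $-L$. By Hoeffding's inequality, the displacement exceeds $-L/2$ with probability at most $e^{-L^2/(8R)}=e^{-n}$. Outside these two events, $\ell_i$ is absorbed at $0$.

The expected fraction is therefore at most $2R\sqrt{2/N}+2e^{-n}$, which is below $2^{-n/3}$ for large $m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:encode}]
Let $\cS_0$ be the state space of $M_i$. We modify $M_i$ in three steps.

\emph{Step 1: move the randomness into the context.} Add to the secret part of $c_{h+1}$ a table $\Theta_h:\cS_0\times\cA\to\cS_0$. Its entries are drawn independently from the laws of the next state given $(s,a,c_h,c_{h+1})$. Set $s_{h+1}=\Theta_h(s_h,a_h)$. This changes neither $Q^\star$ nor the law of the observations.

\emph{Step 2: remove the dependence on the next context.} Let the new state space be $\cI=[2S_0^2]$. Call a map $\Lambda:\cI\to\cS_0$ \emph{balanced} if every old state has $2S_0$ preimages. Add to $c_h$ a public balanced map $\Lambda_h$ and a fresh, uniform, secret injection $\iota_h:\cS_0\times\cA\to\cI$. From the new state $\tilde s$, action $a$ leads to $\iota_h(\Lambda_h(\tilde s),a)$, which is a function of $(c_h,\tilde s,a)$.

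The map $\Lambda_1$ is fixed, and the new initial state is a preimage of the old one. The map $\Lambda_{h+1}$ is drawn uniformly among the balanced maps with $\Lambda_{h+1}\circ\iota_h=\Theta_h$. Such maps exist because $\Theta_h$ has only $2S_0$ entries. These draws do not depend on states or actions. The process $\Lambda_h(\tilde s_h)$ follows the old dynamics given the whole context, and we pay the old reward of $\Lambda_h(\tilde s_h)$. So the new optimal action value function is
\[
\tilde f^i_h(c,\tilde s,a)=f^i_h(c,\Lambda_h(\tilde s),a).
\]

Condition on the old process up to layer $h+1$, on $\Theta_h$, and on all that the learner saw before. The law of $(\iota_h,\Lambda_{h+1})$ is invariant under permutations of $\cI$. These permutations act transitively on the pairs $(\Lambda,\tilde s)$ with $\Lambda$ balanced and $\Lambda(\tilde s)=s_{h+1}$. Hence $(\Lambda_{h+1},\tilde s_{h+1})$ is uniform among such pairs. The injection $\iota_h$ is not used again, so a learner in $M_i$ can generate these additional observations itself.

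\emph{Step 3: encode the secret.} Let $\Xi$ be a finite set containing all possible secrets, for all $i$ and $h$, and let $U=200HT^2$. Let $\sigma=(\sigma_1,\dots,\sigma_H)$ be permutations of $\Xi\times[U]$. In $M_{i,\sigma}$, the context at layer $h$ consists of the public part and the tag $\sigma_h(\text{secret},\text{counter})$, where the counter is fresh and uniform in $[U]$. The context $c_{H+1}$ is a fixed symbol. For fixed $\sigma$ the tag determines the secret. Thus the contexts form a Markov chain, the next state is a function of $(c_h,\tilde s_h,a_h)$, and $Q^\star=\tilde f^i$, which ignores the tag.

Except with probability $HT^2/U=0.005$, the $T$ counters at each layer are distinct. On this event, and for uniform $\sigma$, each tag is uniform among the tags not yet seen at its layer, independently of everything else. The algorithm $\mathsf{Alg}'$ generates such tags, together with the observations of Step 2, and passes them to $\mathsf{Alg}$.
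\end{proof}

\section{Proofs from Section~\ref{sec:regret}}
\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:hedge}]
Let $\rho_t$ and $G_t$ be the distribution and score in round $t$. Since $\rho_{T+1}(Q^\star)\le1$ and $e^y\le1+y+y^2$ for $y\le1$,
\[
\eta\sum_tG_t(Q^\star)\le\log|\cF|+\sum_t\log\E_{\rho_t}e^{\eta G_t}\le\log|\cF|+\sum_t\big(\eta\,\E_{\rho_t}G_t+\eta^2\,\E_{\rho_t}G_t^2\big).
\]
By the Bellman equation, $\delta_h(Q^\star)$ has mean $0$ given everything before the transition at layer $h$. Hence $\E_t[G_t(Q^\star)]=V^\star$. Divide by $\eta$ and take expectations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We first record three properties of the penalties. By construction $\E_\rho w_h(f,c,s,a)=1$. Bounding the maximum over $(s',a')$ by a sum, backward induction gives, for every context $c$,
\begin{equation}
\label{eq:penmean}
\E_\rho\,\pen_h(f,c)\le(H-h+1)SA\gamma .
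\end{equation}
The definition of $w_h$ gives, for all $f,c,s,a$,
\begin{equation}
\label{eq:dominate}
f_h(c,s,a)\le\theta_h(c,s,a)+\pen_h(f,c).
\end{equation}
Finally, $\gamma\ge\E_\rho[f_h-\penb_h-\theta_h]$, so $\theta_h\ge-(H-h)SA\gamma-\gamma\ge-1$. Since $\pen_h$ is the larger of $\penb_h$ and $\max_{s,a}(f_h-\theta_h)$, induction gives $0\le\pen_h\le2$. Also $w_h\le2/\gamma$.

As $|\delta_h|\le2$, we have $\eta G\le\eta(1+4H/\gamma)\le1$. By Cauchy--Schwarz, $G^2\le2H(1+4\sum_hw_h^2)$, so
\begin{equation}
\label{eq:second}
\eta\,\E_\rho G^2\le\frac\gamma8+\frac\gamma2\sum\nolimits_h\E_\rho w_h^2 .
\end{equation}

Let $\vartheta_h=\theta_h(x_h,a_h)=\max_a\theta_h(x_h,a)$ and $\vartheta_{H+1}=0$. Whenever $w_h(f)>0$, we have $f_h(x_h,a_h)=\vartheta_h+\penb_h(f,c_h)+\gamma w_h(f)$. By \eqref{eq:dominate}, $V^f_{h+1}(x_{h+1})\le\vartheta_{h+1}+\pen_{h+1}(f,c_{h+1})$. Put $X_h(f)=\pen_{h+1}(f,c_{h+1})-\penb_h(f,c_h)$. Then
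\[
\E_\rho[w_h\delta_h]\ge\vartheta_h-r_h-\vartheta_{h+1}+\gamma\,\E_\rho w_h^2-\E_\rho[w_hX_h].
\]
We sum over $h$ and use $\E_\rho V^f_1(x_1)\le\vartheta_1+HSA\gamma$, which follows from \eqref{eq:penmean} and \eqref{eq:dominate}. This gives
\begin{equation}
\label{eq:first}
\E_\rho G-\sum\nolimits_hr_h\le HSA\gamma-\gamma\sum\nolimits_h\E_\rho w_h^2+\sum\nolimits_h\E_\rho[w_hX_h].
\end{equation}

Given the history up to $a_h$, the context $c_{h+1}$ has law $K_h(c_h)$. So the conditional mean $\bar X_h(f)$ of $X_h(f)$ is the difference between the means of $\pen_{h+1}(f,\cdot)$ under $K_h(c_h)$ and under $\Khat_h^t(c_h)$. Write $D_h^2=\Dh^2(\Khat^t_h(c_h),K_h(c_h))$. By Lemma~\ref{lem:hellinger}, the bound $\pen^2\le2\,\pen$, and \eqref{eq:penmean}, we have $\E_\rho\bar X_h^2\le16HSA\gamma D_h^2$. Therefore
\[
\E_\rho[w_h\bar X_h]\le\frac\gamma2\E_\rho w_h^2+\frac1{2\gamma}\E_\rho\bar X_h^2\le\frac\gamma2\E_\rho w_h^2+8HSA\,D_h^2 .
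\]
Add \eqref{eq:second} and \eqref{eq:first}, take $\E_t$, and insert this bound. The terms $\E_\rho w_h^2$ cancel, and what remains is at most $\frac98HSA\gamma+8HSA\,\err(\Khat^t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:resample}]
We have $\delta_h\in[-2,1]$ and $w_h\le1/(3H\eta)$, so $\eta G\le\eta+2/3\le1$.

Condition on the context path. The partitions of $\cF$ by signature are then fixed, and resampling within a block of a fixed partition preserves $\rho$. So each $f^{(h)}$ has law $\rho$, and $\E_t[1/\rho(\cG_h)]\le W$. Given $x_h$ and $\cG_h$, the set $\cG_h^+$ is one of at most $A$ parts of $\cG_h$, chosen with probability proportional to its mass. Hence
\[
\E_t[1/\rho(\cG_h^+)]\le AW .
\]
Since $\E_\rho w_h^2\le1/\rho(\cG_h^+)$, it follows that $\E_t[\E_\rho G^2]\le2H(1+4HAW)\le10H^2AW$. By Markov's inequality, it also follows that $\rho(\cG_h^+)<3H\eta$ with probability at most $3H\eta AW$.

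Given $\cG_h$ and the trajectory up to $x_{h+1}$, the candidate $f^{(h)}$ has law $\rho(\cdot\mid\cG_h^+)$. Therefore
\[
\E_t[\delta_h(f^{(h)})]\le\E_t\big[\E_\rho[w_h\delta_h]\big]+3H\eta AW .
\]
The candidates $f^{(h-1)}$ and $f^{(h)}$ have the same signature, and $a_h$ is greedy for $f^{(h)}$, so
\[
V_h^{f^{(h-1)}}(x_h)\le\varepsilon+V_h^{f^{(h)}}(x_h)=\varepsilon+\delta_h(f^{(h)})+r_h+V^{f^{(h)}}_{h+1}(x_{h+1}).
\]
Summing over $h$ and taking expectations gives $\E_t[\E_\rho G-\sum_hr_h]\le\varepsilon H+3\eta H^2AW$. Adding $\eta$ times the second moment bound completes the proof.
\end{proof}

\section{Proofs from Section~\ref{sec:extension}}
\label{app:extension}

\begin{proof}[Proof of Theorem~\ref{thm:dynamics}]
Write $P^\star$ for the true controlled part. For a context path $\mathbf c$, let $\Phi_P(f;\mathbf c)\in[0,1]$ be the expected return of $\pi^f$ under $P$ along $\mathbf c$. Since contexts do not depend on the policy, $\E[\Phi_{P^\star}(f;\mathbf c)]$ is the true value of $\pi^f$. Let $\eta=\sqrt{\log(|\cF||\cP|)/(7H^2SAT)}$. We may assume $\eta\le1$, as otherwise the claimed bound exceeds $T$.

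The algorithm keeps a distribution $\rho$ on $\cF\times\cP$, initially uniform. In each round it draws a pair $(f,P)\sim\rho$ and plays $\pi^f$. It then updates
\[
\rho(f,P)\propto\rho(f,P)\,e^{\eta\Phi_P(f;\mathbf c)}\prod\nolimits_hP_h(r_h,s_{h+1}\mid s_h,a_h;c_h,c_{h+1})^{1/(2H)} .
\]
Let $X=\Phi_P(f;\mathbf c)-\Phi_{P^\star}(Q^\star;\mathbf c)\in[-1,1]$, and let $\Upsilon_h$ be the ratio of the likelihoods of transition $h$ under $P$ and $P^\star$. In round $t$, the weight of $(Q^\star,P^\star)$ is divided by $\Omega_t=\E_\rho[e^{\eta X}\prod_h\Upsilon_h^{1/(2H)}]$. This weight never exceeds $1$, so $\sum_t\log\Omega_t\ge-\log(|\cF||\cP|)$.

Fix a round and its context path. Let $\mu_h^f(s,a)$ be the occupancy measure of $\pi^f$ under $P^\star$ along this path, and let $\bar\mu_h=\E_\rho\mu_h^f$. Let $D_h^P(s,a)$ be the Hellinger distance between the kernels of $P$ and $P^\star$ at $(s,a;c_h,c_{h+1})$. Put $Y=\sum_{h,s,a}\bar\mu_h(s,a)D^P_h(s,a)^2$. By the AM--GM inequality, $\prod_h\Upsilon_h^{1/(2H)}\le\frac1H\sum_h\Upsilon_h^{1/2}$. For fixed $P$, the right side has conditional mean $1-Y/H$. Using $\log y\le y-1$, we obtain
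\begin{equation}
\label{eq:potential}
\E_t[\log\Omega_t]\le\eta\,\E_t[\E_\rho X]+\eta^2-\frac{\E_t[\E_\rho Y]}{eH}.
\end{equation}

Next, telescope the value functions of $\pi^f$ under $P$ along a trajectory of $P^\star$. Apply Lemma~\ref{lem:hellinger} to the reward plus the next value minus $1$, which lies in $[-1,1]$. This gives
\[
\Phi_P(f;\mathbf c)-\Phi_{P^\star}(f;\mathbf c)\le\sqrt8\sum\nolimits_{h,s,a}\mu_h^f(s,a)D_h^P(s,a).
\]
Since $\E_\rho[(\mu_h^f)^2]\le\bar\mu_h$, Cauchy--Schwarz bounds the $\rho$-average of the right side by
\[
\sqrt{8HSA\,\E_\rho Y}\le\frac{\E_\rho Y}{eH\eta}+2e\eta H^2SA .
\]
The expected regret of the round is $\E_t\E_\rho[-X+\Phi_P(f;\mathbf c)-\Phi_{P^\star}(f;\mathbf c)]$. By \eqref{eq:potential}, this is at most $-\E_t[\log\Omega_t]/\eta+\eta+2e\eta H^2SA$. Summing over rounds,
\[
\Reg(T)\le\frac{\log(|\cF||\cP|)}\eta+7\eta H^2SAT\le6H\sqrt{SAT\log(|\cF||\cP|)} .\qedhere
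\]
\end{proof}

\end{document}
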